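# RATES OF OPTIMAL ORDER AND A ONE-TOLERANCE TEST FOR STRONG LEVITIN–POLYAK WELL-POSEDNESS OF SEMIALGEBRAIC QUASI-VARIATIONAL INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Huang and Wong characterized the strong Levitin–Polyak well-posedness of generalized quasi-variational inclusion problems by a limit condition on the approximate solution sets. We sharpen their characterization for finite-dimensional semialgebraic problems whose inclusion is described with any number of alternating quantifier blocks. Let $d$ bound the degrees, let $p$ be the number of unknowns, and let $\lambda$ be the product of the block sizes, each increased by one. Then well-posedness forces convergence at the rate $\varepsilon^{1/N}$, where $N=(20d)^{\lambda p}$. For families defined over the integers that satisfy the usual semicontinuity assumptions, the limit condition can be replaced by a test at one tolerance. For well-posedness in the generalized sense, the tolerance $ch^{-(9d)^{\lambda(p+1)}}$ suffices, where $h$ is the height of the rational parameter and $c$ depends on the family. For every pattern of blocks, these two exponents are optimal apart from the constants 20 and 9. We apply the results to scalar and vector equilibrium problems.

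*2020 Mathematics Subject Classification*: 49J40, 49K40, 90C31, 14P10.

*Key words and phrases*: Quasi-variational inclusion, Levitin–Polyak well-posedness, Metric characterization, Łojasiewicz exponent, Quantifier alternation.

## 1. INTRODUCTION

A problem is well-posed in the sense of Tykhonov [20], or of Levitin and Polyak [18], when its approximate solutions approach the exact ones. Since the work of Furi and Vignoli [10], this property has been tested through the size of the approximate solution sets $\Omega(\varepsilon)$.

Wang, Huang and Wong [23] obtained such a test for the generalized quasi-variational inclusion problem (GQVIP). Under semicontinuity and compactness assumptions, the problem is strongly Levitin–Polyak (LP) well-posed exactly when all $\Omega(\varepsilon)$ are nonempty and $\operatorname{diam}\Omega(\varepsilon)\to0$. Replacing the diameter by the Kuratowski measure gives well-posedness in the generalized sense. Related results appear in [8, 21, 22]. These characterizations give no speed of convergence, and they involve arbitrarily small tolerances.

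For semialgebraic data, the existence of some Hölder rate is classical; see, for example, [17]. Explicit exponents are known in several cases.

- Kollár [14] bounded the exponent at an isolated solution of polynomial inequalities of degree $d$ in $n$ variables by $(2d)^n$.
- Basu and Mohammad-Nezhad [1] obtained $(8d)^{2(n+7)}$ for finite solution sets and $d^{O(n^2)}$ in general.
- Li, Mordukhovich, Nghia and Pham [19] treated one block of universally quantified variables under a constraint qualification.

In (GQVIP), however, quantifiers alternate. The weak vector equilibrium problem of [23] already has the form $\exists y\,\forall u\,\exists z$, and each stage of a max–min criterion adds a block. Effective quantifier elimination [2, Theorem 14.16] gives exponents for such problems. It also allows one to replace "sufficiently small" by a definite number, as in [13]. But it loses an unspecified constant factor in the power of $d$ at every block.

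In this paper we determine that power of $d$ exactly, for every pattern of blocks. Theorems 3.1 and 3.2 replace the limit condition of [23] by a Hölder estimate, without semicontinuity assumptions on the multivalued data. Theorem 3.3 replaces it by a test on a single set $\Omega(\varepsilon)$. Theorem 3.4 gives matching lower bounds for the rate and for the test in the generalized sense.

The new results concern finite-dimensional semialgebraic problems. Some restriction is unavoidable, since even smooth problems on an interval need not have a Hölder rate (Remark 3.2).

## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\mathcal H$ for the Hausdorff distance and $\mu$ for the Kuratowski measure of noncompactness. Upper and lower semicontinuity (u.s.c., l.s.c.) have their usual meaning, and a multivalued mapping is *closed* if its graph is closed.

A set is *semialgebraic of degree at most $d$* if it is a finite Boolean combination of sets $\{P>0\}$ with $P$ a polynomial of total degree at most $d$. The number of polynomials is never restricted. We use freely the Tarski–Seidenberg theorem and semialgebraic choice. A *corner* is a set
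$$\{(t,\eta,\delta):0<t<t_0,\ 0<\eta<\eta_0(t),\ 0<\delta<\delta_0(t,\eta)\}$$
with $t_0>0$ and $\eta_0,\delta_0$ positive and continuous.

**Lemma 2.1** ([3, 9]).

(i) *A semialgebraic function of $t>0$ either vanishes near $0$ or is asymptotic to $ct^\alpha$ with $c\ne0$ and $\alpha\in\mathbb Q$.*

(ii) *In a semialgebraic family of functions on $(0,1)$, each member is $C^1$ and monotone on the intervals left after deleting a uniformly bounded number of points.*

(iii) *Suppose that a semialgebraic set contains $(t,\eta,\delta)$ for all small $t>0$, all $\eta>0$ small in terms of $t$, and all $\delta>0$ small in terms of $(t,\eta)$. Then it contains a corner.*

For (iii), take the lowest cell of $(0,1)^3$ in a cylindrical decomposition compatible with the set.

**Lemma 2.2** ([11, Chapter 13]). *Let $\ell\ge2$. For polynomials $f$ of degree at most $\ell$ on $\mathbb R^k$, let $\Delta(f)$ be the discriminant of the homogenization of degree $\ell$. Then $\Delta$ is an integer form of degree $(k+1)(\ell-1)^k$ in the coefficients of $f$. It vanishes if $f$ and $\nabla f$ have a common zero, and $\Delta(\Theta)\ne0$ for $\Theta=1+\sum u_i^\ell$.*

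In particular, $\Delta(f+\tau\Theta)$ is never the zero polynomial in $\tau$. The use of its lowest nonzero coefficient follows Canny [4].

**Definition 2.1.** A finite family $\mathcal P$ of polynomials divides the space into *strata*: two points lie in the same stratum if the same members of $\mathcal P$ vanish at them. A semialgebraic set is *adapted* to $\mathcal P$ if its indicator function is locally constant on each stratum. It is *adapted in degree $D$* if this holds for a family of degree at most $D$.

Sets of degree at most $D$ are adapted in degree $D$. Boolean operations and dummy variables preserve this property. An adapted set is a finite union of *elementary* sets, that is, semialgebraic sets that are relatively open and closed in some
$$\{P_i=0\ (i\in I),\ P_j>0\ (j\in J)\},\qquad P_i,P_j\in\pm\mathcal P. \tag{2.1}$$

The next lemma is a weak form of block elimination [2]. It keeps only adaptedness, and in return it gives the exact power of $D$.

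**Lemma 2.3.** *Let $A\subseteq\mathbb R^q\times\mathbb R^k$ be adapted in degree $D\ge1$, with $k\geq1$. Then*
$$\{\xi:\exists u\ (\xi,u)\in A\}\quad\text{and}\quad\{\xi:\forall u\ (\xi,u)\in A\}$$
*are adapted in degree $(9D)^{k+1}/9$. If the given polynomials have integer coefficients, so do the new ones.*

*Proof.* By taking complements and unions, it suffices to treat the projection $A'$ of an elementary set $A$ in (2.1). Let $R_\nu$ run through the polynomials $\eta-P_j$ $(j\in J)$ and $\pm\eta u_i-1$ $(1\le i\le k)$. Put
$$F(\xi,\eta,u)=\sum_{i\in I}P_i^2+\sum_\nu\max(R_\nu,0)^2,\qquad F_\Lambda=\sum_{i\in I}P_i^2+\sum_{\nu\in\Lambda}R_\nu^2,$$
where $\Lambda$ is any set of indices. The function $F$ is $C^1$, and at each point it agrees to first order with some $F_\Lambda$.

In the region $\eta>0$, the zero set of $F$ splits into two relatively closed parts: the part $\mathcal N_1$ where $(\xi,u)\in A$, and the rest $\mathcal N_2$. Let $B$ be the projection of $\mathcal N_1$ to the variables $(\xi,\eta)$. It is closed in $\{\eta>0\}$, because $|u_i|\le1/\eta$ on $\mathcal N_1$. Moreover, $\xi\in A'$ if and only if $(\xi,\eta)\in B$ for some $\eta>0$, and then this holds for all smaller $\eta>0$.

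Using Lemma 2.2 with $\ell=2D$ in the variables $u$, set $\chi_\Lambda=\Delta(F_\Lambda-s+\tau\Theta)$. Let $\mathcal P'$ consist of all coefficients of all $\chi_\Lambda$, viewed as polynomials in $(\tau,s,\eta)$. These are polynomials in $\xi$, with integer coefficients if the given ones have them, of degree at most
$$2D(k+1)(2D-1)^k\le(9D)^{k+1}/9 .$$

Fix $\xi_0$, and let $\Sigma$ be its stratum for $\mathcal P'$. For each $\Lambda$, let $\tau^\alpha s^\beta\eta^\gamma$ be the lexicographically first monomial of $\chi_\Lambda$ whose coefficient $c_\Lambda$ is nonzero at $\xi_0$. It exists by Lemma 2.2. All earlier coefficients vanish on $\Sigma$. Hence, for $\xi\in\Sigma$,
$$\chi_\Lambda=\tau^\alpha\big(s^\beta\psi_\Lambda(\xi,s,\eta)+O(\tau)\big),\qquad \psi_\Lambda(\xi,0,\eta)=\eta^\gamma\big(c_\Lambda(\xi)+O(\eta)\big),$$
with $\psi_\Lambda$ a polynomial. So there are a neighborhood $V$ of $\xi_0$ in $\Sigma$ and $\eta_0>0$ such that no $\psi_\Lambda(\xi,0,\eta)$ vanishes on $O=V\times(0,\eta_0]$.

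We claim that $B\cap O$ is open in $O$. Let $(\xi_1,\eta_1)\in B\cap O$. The fibre of $\mathcal N_1$ over this point is nonempty and compact. Choose a compact neighborhood $U$ of it that misses the fibre of $\mathcal N_2$. The function $\varphi(\xi,\eta)=\min_UF(\xi,\eta,\cdot)$ is continuous and vanishes at $(\xi_1,\eta_1)$. For $(\xi,\eta)\in O$ close to $(\xi_1,\eta_1)$, the following hold:

- $U$ misses the fibre of $\mathcal N_2$;
- the minimum $\varphi$ is not attained on $\partial U$;
- $\psi_\Lambda(\xi,\varphi,\eta)\ne0$ for all $\Lambda$.

Fix such a point. For small $\tau>0$, the minimum $s_\tau$ of $F+\tau\Theta$ on $U$ is attained in the interior. Thus some $\chi_\Lambda$ vanishes at $s=s_\tau$. Divide by $\tau^\alpha$ and let $\tau\to0$ along a sequence on which $\Lambda$ is constant. This gives $\varphi^\beta\psi_\Lambda(\xi,\varphi,\eta)=0$. Hence $\varphi=0$ and $(\xi,\eta)\in B$, which proves the claim.

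So $B\cap O$ is open and closed in $O$. Since $(0,\eta_0]$ is connected, $A'\cap V=\{\xi\in V:(\xi,\eta_0)\in B\}$. This set is open and closed in $V$. ∎

The proof of the next lemma adapts the talweg method of Kurdyka [16], D'Acunto and Kurdyka [5], and Daniilidis and Drusvyatskiy [6]. In that method, an algebraic speed that is integrable has a controlled singularity.

**Lemma 2.4.** *Let $A\subseteq\mathbb R^p\times\mathbb R$ be adapted in degree $D\ge1$. Suppose that the fibres $A_t$, $0<t<1$, are nonempty and lie in a fixed ball. Put $M=(p+1)(4D-1)^p$. Then there are $c,t_0>0$ such that*
$$\mathcal H(A_s,A_t)\le ct^{1/M}\qquad(0<s<t<t_0).$$

*Proof. Step 1: a speed estimate.* Let $Q(w,t,\eta)$ be a polynomial of degree at most $2D$ in $w$. On $(0,1)^3$ define
$$v_Q(t,\eta,\delta)=\max_{|w|\le1}\frac{\delta(1-|w|^2)\,\partial_tQ}{\delta^2+Q^2+|\nabla_wQ|^2}\ \ge0 .$$
We show that $v_Q<c_Qt^{1/M-1}$ on a corner, for some constant $c_Q$.

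Choose a maximizer $w(t)=w(t,\eta,\delta)$ semialgebraically, and put $q(t)=Q(w(t),t,\eta)$. Wherever $w$ is $C^1$ we have $\partial_tQ=q'-\nabla_wQ\cdot w'$, and therefore
$$v_Q\le\big|(\arctan(q/\delta))'\big|+|w'|.$$
On an interval where $q$ and all coordinates of $w$ are monotone, the right side has integral at most $\pi+2p$. By Lemma 2.1(ii), $\int_0^1v_Q\,dt$ is bounded uniformly in $(\eta,\delta)$. The semialgebraic function
$$v^*(t)=\lim_{\eta\downarrow0}\lim_{\delta\downarrow0}v_Q(t,\eta,\delta)\in[0,\infty]$$
is thus integrable, by Fatou's lemma. Either it vanishes near $0$, or $v^*(t)\sim c_1t^\alpha$ with $c_1>0$ and $\alpha>-1$.

Consider the second case. The numerator $f_1$ and the denominator $f_2$ in the definition of $v_Q$ have degree at most $4D$ in $w$. With $\ell=4D$, the polynomial $\Delta(f_1-\sigma f_2+\tau\Theta)$ is nonzero and has degree at most $M$ in $\sigma$. Let $\chi(t,\eta,\delta,\sigma)$ be its lowest nonzero coefficient in powers of $\tau$.

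Where $v_Q>0$, the maximum is not attained on the sphere. For small $\tau$, the maximum of $(f_1+\tau\Theta)/f_2$ is then attained in the interior, so it is a root $\sigma$ of the discriminant. Letting $\tau\to0$ gives $\chi(t,\eta,\delta,v_Q)=0$.

Now remove the largest power of $\delta$ dividing $\chi$ and let $\delta\to0$. Then do the same with $\eta$. For small $t$ we obtain a nontrivial relation
$$\sum_{i=0}^M\chi_i(t)\,v^*(t)^i=0$$
with polynomials $\chi_i$. Two of its nonzero terms have the same order in $t$, so $\alpha$ has denominator at most $M$. As $\alpha>-1$, it follows that $\alpha\ge1/M-1$. In both cases Lemma 2.1(iii) gives the assertion.

*Step 2: penalized distances.* Each elementary piece of $A$ has empty fibres for all small $t$, or nonempty fibres for all small $t$. So we may assume that $A$ is elementary in (2.1). After scaling, its fibres lie in $\{|w|\le1/4\}$. Put
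$$F(w,t,\eta)=\sum_{i\in I}P_i^2+\sum_{j\in J}\max(\eta-P_j,0)^2,$$
and define polynomials $F_\Lambda$ as before. For $\eta>0$, both $A^\eta=A\cap\{F=0\}$ and $\{F=0\}\setminus A$ are closed. The fibres $A^\eta_t$ increase to $A_t$ as $\eta\downarrow0$. Take a corner on which $A_t^\eta\neq\emptyset$ and all $v_{\pm F_\Lambda}$ are less than $c_2t^{1/M-1}$.

Fix $0<s<t<t_0$, a point $|z|\le1/4$, and $\eta<\min_{[s,t]}\eta_0$. The set $A'=A^\eta\cap(\mathbb R^p\times[s,t])$ is compact. Choose $\rho\in(0,1/4)$ smaller than its distance from $\{F=0\}\setminus A$. Let $U$ be the closed $\rho$-neighborhood of $A'$ in $\mathbb R^p\times[s,t]$. Then $|w|\le1/2$ on $U$, and the zeros of $F$ in $U$ form exactly $A'$. Define
$$f_\delta(r)=\min\{|w-z|+F(w,r,\eta)/\delta:(w,r)\in U\},\qquad s\le r\le t.$$
Since $f_\delta\le1/2$, a minimizer $w_r$ satisfies $F\le\delta$. For small $\delta$, all points $(w_r,r)$ therefore lie within $\rho/2$ of $A'$.

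In particular $w_r$ is an unconstrained local minimizer, so $|\nabla_wF|\le\delta$ there. Also, for $r'\in[s,t]$ with $|r'-r|\le\rho/2$,
$$f_\delta(r')-f_\delta(r)\le\big(F(w_r,r',\eta)-F(w_r,r,\eta)\big)/\delta .$$
Thus $f_\delta$ is Lipschitz, and $f_\delta'(r)=\partial_tF(w_r,r,\eta)/\delta$ almost everywhere.

Let $Q=F_\Lambda$ agree with $F$ to first order at $(w_r,r,\eta)$. At this point $\delta^2+Q^2+|\nabla_wQ|^2\le3\delta^2$ and $1-|w_r|^2\ge3/4$. If $\delta<\min_{[s,t]}\delta_0(\cdot,\eta)$, we conclude that
$$|f_\delta'(r)|\le4\max(v_Q,v_{-Q})\le4c_2r^{1/M-1}.$$
Hence $|f_\delta(t)-f_\delta(s)|\le4c_2Mt^{1/M}$.

As $\delta\to0$, compactness gives $f_\delta(r)\to\operatorname{dist}(z,A^\eta_r)$. Letting next $\eta\to0$, we get
$$|\operatorname{dist}(z,A_t)-\operatorname{dist}(z,A_s)|\le4c_2Mt^{1/M}.$$
It remains to take $z\in A_s\cup A_t$. ∎

## 3. STRONG LP WELL-POSEDNESS FOR (GQVIP)

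Let $X_0\subseteq X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ be nonempty closed sets, with $n\ge1$, and put $p=n+m$. Let $Z$ be a Hausdorff topological vector space and let $e:X\to Z$ be continuous. We are given multivalued mappings $K:X\multimap X$, $T:X\multimap Y$ and $G:X\times Y\times X\multimap Z$. Throughout, $K$ has closed values.

**(GQVIP)** Find $x\in X_0\cap K(x)$ such that, for some $y\in T(x)$, we have $0\in G(x,y,u)$ for all $u\in K(x)$.

Let $S$ be the solution set. For $\varepsilon>0$, let $\Omega(\varepsilon)$ consist of those $x\in X$ with $\operatorname{dist}(x,X_0)\le\varepsilon$ and $\operatorname{dist}(x,K(x))\le\varepsilon$ for which some $y\in T(x)$ satisfies
$$0\in G(x,y,u)+[0,\varepsilon]e(x) \tag{3.1}$$
for all $u\in K(x)$. These sets contain $S$ and increase with $\varepsilon$. Put $L=\bigcap_{\varepsilon>0}\operatorname{cl}\Omega(\varepsilon)$.

**Definition 3.1** ([23]). (GQVIP) is *strongly LP well-posed in the generalized sense* if $S\neq\emptyset$ and every sequence $x_j\in\Omega(\varepsilon_j)$ with $\varepsilon_j\to0$ has a subsequence converging to a point of $S$. It is *strongly LP well-posed* if, in addition, $S$ is a singleton.

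By [23, Theorem 3.3], which needs no assumption on the data, the first property is equivalent to
$$S\text{ is nonempty and compact, and }\mathcal H(\Omega(\varepsilon),S)\to0. \tag{3.2}$$

**Definition 3.2.** Let $d\ge2$ and $\mathbf k=(k_0,\dots,k_r)$, where $r\geq0$, $k_0\ge0$ and $k_1,\dots,k_r\ge1$. The problem has *format* $(n,m,\mathbf k,d)$ if:

- $X_0$ and the graphs of $K$ and $T$ are semialgebraic of degree at most $d$;
- for $(x,y,u,\varepsilon)\in X\times Y\times X\times(0,\infty)$, the inclusion (3.1) is equivalent to an alternating formula
$$\forall z_0\in\mathbb R^{k_0}\ \exists z_1\in\mathbb R^{k_1}\ \forall z_2\in\mathbb R^{k_2}\cdots:\quad(x,y,u,\varepsilon,z_0,\dots,z_r)\in\Gamma,$$
with $\Gamma$ semialgebraic of degree at most $d$.

The variables $u$ and $z_0$ form a single universal block, and we set
$$\lambda=(n+k_0+1)(k_1+1)\cdots(k_r+1).$$

Every problem with semialgebraic data has a format. For example, suppose that $Z$ is finite-dimensional, $e$ is constant, and $X_0$ and the graphs of $K,T,G$ have degree at most $d$. Then $\mathbf k=(0,1)$ will do, whatever the dimension of $Z$.

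Some statements use the following weak form of the hypotheses of [23].

**(H)** $K$ is closed and l.s.c., $T$ is u.s.c. with compact values, and $G$ is closed.

**Property 3.1.** *Under* (H) *we have $L=S$. The problem is strongly LP well-posed if and only if all $\Omega(\varepsilon)$ are nonempty and $\operatorname{diam}\Omega(\varepsilon)\to0$. It is so in the generalized sense if and only if all $\Omega(\varepsilon)$ are nonempty and $\mu(\Omega(\varepsilon))\to0$.*

*Proof.* Let $x\in L$, and take $x_j\in\Omega(1/j)$ converging to $x$, with associated $y_j\in T(x_j)$. Then $x\in X_0$. Suitable points of $K(x_j)$ converge to $x$, so $x\in K(x)$. A subnet of $(y_j)$ converges to some $y\in T(x)$.

Given $u\in K(x)$, choose $u_j\in K(x_j)$ with $u_j\to u$. Choose also $\gamma_j\in[0,1/j]$ with $-\gamma_je(x_j)\in G(x_j,y_j,u_j)$. Since $G$ is closed, $0\in G(x,y,u)$. Thus $L=S$.

If all $\Omega(\varepsilon)$ are nonempty and $\mu(\Omega(\varepsilon))\to0$, Kuratowski's intersection theorem [15] gives (3.2). Conversely, (3.2) implies $\mu(\Omega(\varepsilon))\to0$. Under (3.2), $\operatorname{diam}\Omega(\varepsilon)\to\operatorname{diam}S$, which gives the statement on diameters. ∎

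This is essentially the argument of [23], and we claim no novelty for it. It works when $x$ ranges in a complete metric space and $y$ in a Hausdorff topological vector space. It therefore recovers Theorems 3.1 and 3.2 of [23], without compactness of the values of $K$. In $\mathbb R^n$, the condition on $\mu$ means that some $\Omega(\varepsilon)$ is bounded.

Let $W$ be the set of $(x,y,\varepsilon)$ such that $\varepsilon>0$ and $x\in\Omega(\varepsilon)$ with $y$ as an associated point.

**Property 3.2.** *If the problem has format $(n,m,\mathbf k,d)$, then $W$ is adapted in degree $D=(9d)^\lambda/9$.*

*Proof.* By Lemma 2.3, eliminating a block of size $k$ raises nine times the degree bound to the power $k+1$. Eliminate $z_r,\dots,z_1$ from $\Gamma$ in turn. Take the union with $\{u\notin K(x)\}$, and then eliminate the universal block $(u,z_0)$. The result is adapted in degree $D$.

Each distance condition has the form $\exists u\,(u\in X_0,\ |x-u|^2\le\varepsilon^2)$, or the same with $K(x)$ in place of $X_0$. It is adapted in degree $(9d)^{n+1}/9\le D$. Intersect these sets with $\{y\in T(x),\ \varepsilon>0\}$. ∎

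We begin with a global estimate. A weight of this kind appears in the global Łojasiewicz inequality of [12].

**Theorem 3.1.** *Let* (GQVIP) *have format $(n,m,\mathbf k,d)$, and put $N=(20d)^{\lambda p}$. If $L\ne\emptyset$, there is $c>0$ such that*
$$\operatorname{dist}(x,L)\le c\,(1+|x|)^2\,\varepsilon^{1/N}\qquad\text{for all }\varepsilon>0,\ x\in\Omega(\varepsilon).$$

*Proof.* The map $\sigma(v)=v/(1-|v|^2)$ is a homeomorphism from the open unit ball onto the whole space. Put
$$A=\{(v,v',\varepsilon):|v|<1,\ |v'|<1,\ (\sigma(v),\sigma(v'),\varepsilon)\in W\}.$$
This set is adapted to $1-|v|^2$, $1-|v'|^2$ and the polynomials
$$(1-|v|^2)^D(1-|v'|^2)^DP(\sigma(v),\sigma(v'),\varepsilon),$$
where $P$ runs through the family from Property 3.2. Their degrees are at most $5D$. So Lemma 2.4 applies, and since $\lambda\geq2$,
$$M=(p+1)(20D-1)^p\le(40/9)^p(9d)^{\lambda p}\le N .$$

Let $\varepsilon$ be small, $x=\sigma(v)\in\Omega(\varepsilon)$ and $b=1-|v|$. Since $|v|\le2b|x|$, we have $1/b\le2(1+|x|)$. By Lemma 2.4, for every $s\in(0,\varepsilon)$ there is $x_s=\sigma(v_s)\in\Omega(s)$ with
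$$|v_s-v|\le\rho:=c_1\varepsilon^{1/N},$$
where $c_1$ does not depend on $x$, $s$ or $\varepsilon$.

Suppose first that $\rho\le b/2$. Then $v$ and all $v_s$ lie in the ball of radius $1-b/2$, on which $\sigma$ has Lipschitz constant at most $8/b^2$. Hence $|x_s-x|\le32\rho(1+|x|)^2$. A cluster point of $x_s$ as $s\to0$ lies in $L$, and the estimate follows.

If $\rho>b/2$, then $1\le4\rho(1+|x|)$. The estimate now follows from
$$\operatorname{dist}(x,L)\le(1+\operatorname{dist}(0,L))(1+|x|).$$
This inequality also covers all $\varepsilon$ bounded away from $0$. ∎

**Theorem 3.2.** *Let* (GQVIP) *have format $(n,m,\mathbf k,d)$, and put $N=(20d)^{\lambda p}$.*

(i) *The problem is strongly LP well-posed in the generalized sense if and only if $S$ is nonempty and compact and $\mathcal H(\Omega(\varepsilon),S)=O(\varepsilon^{1/N})$ as $\varepsilon\to0$.*

(ii) *It is strongly LP well-posed if and only if $S\ne\emptyset$ and $\operatorname{diam}\Omega(\varepsilon)=O(\varepsilon^{1/N})$ as $\varepsilon\to0$.*

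*Under* (H), *the condition $S\neq\emptyset$ in* (ii) *may be replaced by $\Omega(\varepsilon)\ne\emptyset$ for all $\varepsilon>0$.*

*Proof.* Condition (3.2) implies that $L=S$ and that some $\Omega(\varepsilon)$ is bounded. Theorem 3.1 then gives the rate in (i). The converse is immediate from (3.2). Part (ii) is the case where $S$ is a singleton, and the last assertion follows from Property 3.1. ∎

**Remark 3.1.** Assume (H) and $S\ne\emptyset$. Theorem 3.1 does not need the boundedness hypothesis of [23, Theorems 3.4 and 3.5]. Even for an ill-posed problem, it shows that $\operatorname{dist}(x_j,S)\to0$ whenever $x_j\in\Omega(\varepsilon_j)$ and $(1+|x_j|)^2\varepsilon_j^{1/N}\to0$.

Next we remove the limit from the characterization. Consider a family of problems indexed by points $a$ of a subset of $\mathbb Q^l$. We call it an *integer family of format* $(n,m,\mathbf k,d)$ if the sets in Definition 3.2 are the fibres over $a$ of fixed sets described by integer polynomials of total degree at most $d$, the variables $a$ included. For instance, the coefficients of the data may serve as parameters, at the cost of raising $d$ by one.

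The *height* of $a$ is the least $h$ such that $a=(b_1/b_0,\dots,b_l/b_0)$ with integers $|b_i|\le h$. We write $\Omega_a(\varepsilon)$ for the approximate solution sets of the member $a$.

**Theorem 3.3.** *Consider an integer family of format $(n,m,\mathbf k,d)$ whose members satisfy* (H). *Put*
$$N_1=(9d)^{\lambda(p+1)},\qquad N_2=(9d)^{\lambda(2p+1)} .$$
*There is $c\in(0,1)$, depending only on the defining polynomials, such that the following hold for every member $a$ of height $h$.*

(i) *The problem is strongly LP well-posed in the generalized sense if and only if $\Omega_a(ch^{-N_1})$ is nonempty and bounded.*

(ii) *With $\theta=ch^{-N_2}$, the problem is strongly LP well-posed if and only if $\Omega_a(\theta^{N_2+1})$ is nonempty and has diameter at most $\theta$.*

*Proof.* Carry $a$ along as a free variable in Property 3.2. Then $W$ is adapted to integer polynomials of degree at most $D$ in $(a,x,y,\varepsilon)$. In the variables $(a,\varepsilon,\delta)$, consider
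$$\begin{aligned}
B_1&=\{\exists(x,y):(a,x,y,\varepsilon)\in W\},\\
B_2&=\{\exists(x,y):(a,x,y,\varepsilon)\in W,\ \delta^2|x|^2>1\},\\
B_3&=\{\exists(x,y,x',y'):(a,x,y,\varepsilon),(a,x',y',\varepsilon)\in W,\ |x-x'|^2>\delta^2\}.
\end{aligned}$$
By Lemma 2.3, $B_1$ and $B_2$ are adapted to integer polynomials of degree at most $N_1$, and $B_3$ to integer polynomials of degree at most $N_2$. Let $c_0\geq1$ bound the sum of the absolute values of the coefficients of each of them, and put $c=1/(4c_0)$.

Fix $a$, substitute it in these polynomials, and discard those that become identically zero. After clearing denominators, we have nonzero integer polynomials in $(\varepsilon,\delta)$. Their coefficient sums are at most $c_0h^{N_1}$ and $c_0h^{N_2}$, respectively. Membership in $B_i$ is constant on every connected set on which the corresponding polynomials have no zero.

(i) Put $\varepsilon_1=ch^{-N_1}$. For each polynomial belonging to $B_1$ or $B_2$, take its lowest nonzero coefficient in powers of $\delta$. This is an integer polynomial in $\varepsilon$. Its lowest term dominates the others on $(0,\varepsilon_1]$, so it has no zero there.

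Hence, for any $\varepsilon\in(0,\varepsilon_1]$, membership in $B_1$ and in $B_2$ is constant on $[\varepsilon,\varepsilon_1]\times(0,\delta_1]$ for some $\delta_1>0$. It follows that $\Omega_a(\varepsilon)$ is nonempty exactly when $\Omega_a(\varepsilon_1)$ is, and bounded exactly when $\Omega_a(\varepsilon_1)$ is. Apply Property 3.1.

(ii) Consider the connected set
$$R=\{0<\delta\le\theta,\ 0<\varepsilon\le\theta\delta^{N_2}\}.$$
Let $\varepsilon^i\delta^j$ be the lexicographically first monomial of a polynomial belonging to $B_3$. Its coefficient has modulus at least $1$. On $R$, the other terms contribute at most
$$c_0h^{N_2}\varepsilon^i(\delta^{j+1}+\varepsilon)\le\tfrac12\varepsilon^i\delta^j .$$
So the inequality $\operatorname{diam}\Omega_a(\varepsilon)>\delta$ holds either everywhere on $R$ or nowhere on $R$. In the first case the diameter does not tend to $0$, and in the second it does. The point $(\theta^{N_2+1},\theta)\in R$ decides which case occurs.

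Finally, $\theta^{N_2+1}\le\varepsilon_1$. By the proof of (i), nonemptiness at this tolerance is equivalent to nonemptiness at all tolerances. Property 3.1 completes the proof. ∎

We now show that the powers of $d$ in $N$ and $N_1$ are exact. The construction nests the chain of powers in [14, Example 1] by means of alternating quantifiers, in the spirit of Davenport and Heintz [7]. To obtain the exact power, no variable may be spent on selecting a link of the chain.

**Theorem 3.4.** *For every format $(n,m,\mathbf k,d)$ there is an integer family of this format, indexed by $a\in\mathbb Q\cap[0,1]$, with $Z=\mathbb R$, $e\equiv1$, $K$ and $T$ constant with compact values, and $G$ closed, that has the following properties.*

(i) *The member $a=0$ is strongly LP well-posed, and $\operatorname{diam}\Omega_0(\varepsilon)\ge\varepsilon^{1/d^{\lambda p}}$ for $0<\varepsilon<1$.*

(ii) *For each integer $h\ge2$, the member $a=1/h$ has no solution, although $\Omega_a(\varepsilon)$ is nonempty and bounded for all $\varepsilon\ge h^{-d^{\lambda(p+1)}}$.*

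*Thus $N$ cannot be replaced by a number below $d^{\lambda p}$, nor $N_1$ by a number below $d^{\lambda(p+1)}$.*

*Proof. Step 1: nested chains.* Put $b_0=n+k_0$ and $b_i=k_i$ for $1\le i\le r$. For $\alpha,\beta\in[0,1]$, let $\Phi_{r+1}(\alpha,\beta)=\beta-\alpha^d$. For $i=r,\dots,0$, define
$$\Phi_i(\alpha,\beta)=\begin{cases}\displaystyle\min_{t\in[0,1]^{b_i}}\ \max_{0\le j\le b_i}\Phi_{i+1}(t_j,t_{j+1}),&i\text{ even},\\[2ex]\displaystyle\max_{t\in[0,1]^{b_i}}\ \min_{0\le j\le b_i}\Phi_{i+1}(t_j,t_{j+1}),&i\text{ odd},\end{cases}$$
where $t_0=\alpha$ and $t_{b_i+1}=\beta$. Let $q_{r+1}=d$ and $q_i=q_{i+1}^{\,b_i+1}$, so that $q:=q_0=d^\lambda$. We claim that
$$\Phi_i(\alpha,\beta)\ge0\iff\beta\ge\alpha^{q_i}, \tag{3.3}$$
$$\Phi_i(\alpha,0)+\varepsilon\ge\Phi_i(\alpha,\varepsilon)\qquad(0\le\varepsilon\le1). \tag{3.4}$$

We argue by downward induction. For odd $i$, we have $\Phi_i\ge0$ exactly when some chain satisfies $t_{j+1}\ge t_j^{q_{i+1}}$ for all $j$. This is equivalent to $\beta\ge\alpha^{q_i}$.

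For even $i$, we have $\Phi_i<0$ exactly when some chain satisfies $t_{j+1}<t_j^{q_{i+1}}$ for all $j$. This implies $\beta<\alpha^{q_i}$. Conversely, if $\beta<\alpha^{q_i}$, then $\alpha>0$. We may then take $t_{j+1}=\vartheta t_j^{q_{i+1}}$ for $j<b_i$, with $\vartheta<1$ close to $1$.

This proves (3.3). Inequality (3.4) is inherited at each step, because $\beta$ occurs only as the second argument of the last link.

For $w\in[0,1]^p$, put
$$\Psi_a(w)=\min_{0\le j\le p}\Phi_0(w_j,w_{j+1}),\qquad w_0=a,\quad w_{p+1}=0 .$$

*Step 2: realization in the given format.* Expanding the definitions expresses $\Psi_a$ through the operations
$$\min_{j_0}\min_{t^0}\ \max_{j_1}\max_{t^1}\ \min_{j_2}\min_{t^2}\cdots.$$
They end with the pair $(j_r,t^r)$ and one last finite maximum or minimum. The index $j_i$ and the point $t^i\in[0,1]^{b_i}$ are subject to the same operation. We may therefore encode them together as
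$$v_i=t^i+(2j_i,0,\dots,0)\in\mathbb R^{b_i}.$$
This point ranges over a finite union $V_i$ of disjoint cubes, and
$$\Psi_a(w)=\min_{v_0\in V_0}\max_{v_1\in V_1}\min_{v_2\in V_2}\cdots\ \varphi(a,w,v_0,\dots,v_r).$$
On each product of cubes, $\varphi$ is a maximum or a minimum of integer polynomials of degree at most $d$. In particular it is continuous.

Take
$$X=\bigcup_{j=0}^p\big([0,1]^n+(2j,0,\dots,0)\big),\qquad X_0=[0,1]^n,\qquad Y=[0,1]^m,$$
with $K\equiv X$ and $T\equiv Y$. Then $V_0=X\times[0,1]^{k_0}$. Write $v_0=(u,z_0)$ and $w=(x,y)$, and set $\varphi=0$ for $x\in X\setminus X_0$. Define
$$g_a(x,y,u)=\min_{z_0}\max_{v_1}\min_{v_2}\cdots\varphi,\qquad G=(-\infty,g_a].$$
The function $g_a$ is continuous, so $G$ is closed. By compactness, (3.1) reads
$$\forall z_0\in[0,1]^{k_0}\ \exists v_1\in V_1\ \forall v_2\in V_2\cdots:\quad\varphi+\varepsilon\ge0 .$$
The restrictions on the ranges can be moved into the quantifier-free part by Boolean operations. So the family has the required format. For $0<\varepsilon<1$,
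$$\Omega_a(\varepsilon)=\{x\in[0,1]^n:\exists y\in[0,1]^m,\ \Psi_a(x,y)\ge-\varepsilon\}.$$
The solution set is given by the same formula with $\varepsilon=0$.

*Step 3: the estimates.* By (3.3), $\Psi_a(w)\ge0$ means that
$$w_1\ge a^q,\quad w_2\ge w_1^q,\quad\dots,\quad0\ge w_p^q .$$
So $S=\{0\}$ if $a=0$, and $S=\emptyset$ if $a>0$. Since $X$ is bounded, Property 3.1 shows that the member $a=0$ is strongly LP well-posed.

Now let $t\in[a^q,1)$ and $w_j=t^{q^{j-1}}$. By (3.3) and (3.4), $\Psi_a(w)\ge-t^{q^p}$. For $a=0$, the choice $t=\varepsilon^{1/q^p}$ gives a point of $\Omega_0(\varepsilon)$ with first coordinate $t$, which proves (i). For $a=1/h$, the choice $t=a^q$ proves (ii). ∎

**Remark 3.2.** We claim no optimality for Theorem 3.3(ii), and we do not estimate the constants $c$. The algebraic assumption cannot be replaced by smoothness. Indeed, take
$$X=X_0=K(x)=[-1,1],\qquad T\equiv\{0\},\qquad e\equiv1,\qquad G=(-\infty,-\exp(-1/x^2)],$$
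where the exponential is read as $0$ at $x=0$. This problem satisfies (H) and is strongly LP well-posed. Yet $\operatorname{diam}\Omega(\varepsilon)=2(\log(1/\varepsilon))^{-1/2}$ for small $\varepsilon$.

## 4. APPLICATIONS

We turn to the three equilibrium problems treated in [23, Section 4]. It is shown there that each is a case of (GQVIP), with the same approximate solution sets and the same notion of well-posedness. Throughout, $X_0$ and the graphs of $K$ and $T$ are semialgebraic of degree at most $d$, where $d\ge2$. We state the rates. Theorem 3.3 applies with the same values of $\lambda$ to integer families satisfying (H).

### 4.1. LP well-posedness for scalar equilibrium problems

Here (3.1) reads $g(x,y,u)+\varepsilon\ge0$. We allow a multistage criterion
$$g=\max_{z_1\in V_1}\min_{z_2\in V_2}\cdots\varphi(x,y,u,z_1,\dots,z_r).$$
The sets $V_i\subseteq\mathbb R^{k_i}$ are nonempty and compact, and $\varphi$ is continuous. The $V_i$ and the hypograph of $\varphi$ are semialgebraic of degree at most $d$.

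**Theorem 4.1.** *Let $\lambda=(n+1)(k_1+1)\cdots(k_r+1)$. If this problem is LP well-posed in the generalized sense, then $\mathcal H(\Omega(\varepsilon),S)=O(\varepsilon^{1/N})$ with $N=(20d)^{\lambda p}$. Some LP well-posed problem of this class requires $N\ge d^{\lambda p}$.*

*Proof.* Apply Theorem 3.2, and the construction in Theorem 3.4, with $k_0=0$. ∎

### 4.2. LP well-posedness for weak vector equilibrium problems

Let $Z=\mathbb R^k$ with $k\ge2$, and let $H:X\times Y\times X\multimap Z$. Let $C(x)$ be proper closed convex cones, and let $e$ be a constant vector lying in every $\operatorname{int}C(x)$. Here (3.1) reads
$$H(x,y,u)+\varepsilon e\not\subseteq-\operatorname{int}C(x).$$
Assume that the graphs of $H$ and $\operatorname{int}C$ are semialgebraic of degree at most $d$.

**Theorem 4.2.** *If this problem is LP well-posed in the generalized sense, then $\mathcal H(\Omega(\varepsilon),S)=O(\varepsilon^{1/N})$ with $N=(20d)^{p(n+1)(k+1)}$. Some LP well-posed problem of this class requires $N\ge d^{\,p(n+1)k}$.*

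*Proof.* The condition says that some $z\in H(x,y,u)$ satisfies $-z-\varepsilon e\notin\operatorname{int}C(x)$. So Theorem 3.2 applies with $\mathbf k=(0,k)$.

For the lower bound, take the construction in Theorem 3.4 with $\mathbf k=(0,k-1)$ and $a=0$. Let $C$ be the half-space of vectors with nonnegative first coordinate, let $e=(1,0,\dots,0)$, and put
$$H(x,y,u)=\{(\varphi(0,x,y,u,v),v):v\in V_1\}.$$
The solutions and approximate solutions are those of that construction. ∎

### 4.3. LP well-posedness for strong vector equilibrium problems

Keep $Z$, $H$ and $C$ as above, but require only that the constant vector $e$ lie in every $C(x)$. Here (3.1) reads
$$H(x,y,u)+\varepsilon e\subseteq C(x).$$
Assume that the graphs of $H$ and $C$ are semialgebraic of degree at most $d$.

**Theorem 4.3.** *If this problem is LP well-posed in the generalized sense, then $\mathcal H(\Omega(\varepsilon),S)=O(\varepsilon^{1/N})$ with $N=(20d)^{p(n+k+1)}$. Some LP well-posed problem of this class requires $N\ge d^{\,p(n+k)}$.*

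*Proof.* The quantifier over $z\in H(x,y,u)$ is now universal, so Theorem 3.2 applies with $r=0$ and $k_0=k$. For the lower bound, use Theorem 3.4 with $r=0$, $k_0=k-1$ and $a=0$. Take $C$ and $e$ as in the previous proof, and put
$$H(x,y,u)=\{(\varphi(0,x,y,u,z_0),z_0):z_0\in[0,1]^{k-1}\}.$$
Again the solutions and approximate solutions are unchanged. ∎

**Remark 4.1.** The weak and strong problems have the same qualitative characterization in [23], but their rates differ. If $n(k-1)>1$, then $(n+1)k>n+k+1$. For large $d$, some well-posed weak problem therefore converges more slowly than every well-posed strong problem with the same $n$, $m$, $k$ and $d$.

## REFERENCES

1. S. Basu and A. Mohammad-Nezhad, Improved effective Łojasiewicz inequality and applications, *Forum Math. Sigma*, **12** (2024); arXiv:2211.10034.
2. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
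3. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
4. J. Canny, Generalised characteristic polynomials, *J. Symbolic Comput.*, **9** (1990), 241–250.
5. D. D'Acunto and K. Kurdyka, Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials, *Ann. Polon. Math.*, **87** (2005), 51–61.
6. A. Daniilidis and D. Drusvyatskiy, Sweeping by a tame process, *Ann. Inst. Fourier*, **67** (2017), 2201–2223.
7. J. H. Davenport and J. Heintz, Real quantifier elimination is doubly exponential, *J. Symbolic Comput.*, **5** (1988), 29–35.
8. S. Dey and S. Reich, Levitin–Polyak well-posedness of split multivalued variational inequalities, arXiv:2311.18060.
9. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
10. M. Furi and A. Vignoli, About well-posed optimization problems for functionals in metric spaces, *J. Optim. Theory Appl.*, **5** (1970), 225–229.
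11. I. M. Gelfand, M. M. Kapranov and A. V. Zelevinsky, *Discriminants, Resultants, and Multidimensional Determinants*, Birkhäuser, 1994.
12. S. Ji, J. Kollár and B. Shiffman, A global Łojasiewicz inequality for algebraic varieties, *Trans. Amer. Math. Soc.*, **329** (1992), 813–818.
13. P. Jungeblut, L. Kleist and T. Miltzow, The complexity of the Hausdorff distance, arXiv:2112.04343.
14. J. Kollár, An effective Łojasiewicz inequality for real polynomials, *Period. Math. Hungar.*, **38** (1999), 213–221.
15. K. Kuratowski, *Topology*, Vols. 1 and 2, Academic Press, 1968.
16. K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier*, **48** (1998), 769–783.
17. J. H. Lee and T.-S. Pham, Openness, Hölder metric regularity and Hölder continuity properties of semialgebraic set-valued maps, arXiv:2004.02188.
18. E. S. Levitin and B. T. Polyak, Convergence of minimizing sequences in conditional extremum problems, *Soviet Math. Dokl.*, **7** (1966), 764–767.
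19. G. Li, B. S. Mordukhovich, T. T. A. Nghia and T. S. Pham, Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates, *Math. Program.*, **168** (2018), 313–346.
20. A. N. Tykhonov, On the stability of the functional optimization problem, *USSR Comput. Math. Math. Phys.*, **6**(4) (1966), 28–33.
21. S.-H. Wang and N.-J. Huang, Levitin–Polyak well-posedness for generalized quasi-variational inclusion and disclusion problems and optimization problems with constraints, *Taiwanese J. Math.*, **16** (2012), 237–257.
22. S.-H. Wang, N.-J. Huang and D. O'Regan, Well-posedness for generalized quasi-variational inclusion problems and for optimization problems with constraints, *J. Global Optim.*, **55** (2013), 189–208.
23. S.-H. Wang, N.-J. Huang and M.-M. Wong, Strong Levitin–Polyak well-posedness for generalized quasi-variational inclusion problems with applications, *Taiwanese J. Math.*, **16** (2012), 665–690.
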